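# Memory Bounds for Discovering Near-Optimal String Patterns by Scanning Large Text Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed to mine two-words association patterns $(\alpha,k,\beta)$ from a text database that is scanned sequentially. For documents of length at most $\ell$ and minimum support $\sigma$, random sampling solves the optimized confidence problem to accuracy $\varepsilon$ in $\tilde O(\ell/(\sigma\varepsilon^2))$ bits. We determine how far this can be improved. Let $\sigma$ and $\varepsilon$ be below absolute constants, let $12\le k\le\ell$, and allow an alphabet of polynomial size. If $k\ge\varepsilon^{-1/2}$, the worst-case memory for any constant number $r\ge2$ of scans is

$$\tilde\Theta\Big(\frac{\ell}{\sigma}\min\big\{(k/\varepsilon)^{2/3},\ \varepsilon^{-2}\big\}\Big).$$

A single scan needs $\Omega(\frac\ell\sigma\min\{\sqrt k/\varepsilon,\varepsilon^{-2}\})$ bits. For empirical error minimization with a constant number $r\ge2$ of scans, the answer is $\tilde\Theta(\ell\min\{\sqrt k/\varepsilon,\varepsilon^{-2}\})$, with no condition relating $k$ to $\varepsilon$. The lower bounds are unconditional. Those for several scans hold, up to logarithmic factors, over 14 letters once $k$ exceeds a constant times $\log(\ell/(\sigma\varepsilon))$.

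## 1 Introduction

Collections of genetic sequences or web pages are often too large for main memory. A mining program then reads them from secondary storage a few times and retains only a small part of what it reads.

Arimura, Wataki, Fujino and Arikawa [1] proposed mining such collections for rules like

$$(\texttt{TTGACA},\ 25,\ \texttt{TATAAT})\Rightarrow C,$$

which predicts the property $C$ when the second word starts at most 25 letters after the first. For $m$ documents of total length $n$ and proximity $k$, they optimize the confidence, or the empirical error, in time $O(\max\{k,m\}n^2)$ and space $O(kn)$. Inenaga et al. [7] obtained linear space for closely related patterns. For larger databases, [1] suggests mining a random sample, tests this heuristic experimentally, and leaves algorithms for secondary storage as future work.

In this paper, we ask how much better than sampling any scanning algorithm can be. Sampling turns out to be optimal, up to logarithmic factors, when $k\ge\varepsilon^{-2}$. Well below this threshold it can be beaten, and the number of scans matters. For example, take $k=1/\varepsilon$ in the confidence problem and measure memory in units of $\ell/\sigma$, ignoring logarithms. Sampling uses $\varepsilon^{-2}$, and one scan needs at least $\varepsilon^{-3/2}$. Two scans achieve $\varepsilon^{-4/3}$, and no constant number of scans does better.

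The closest earlier results concern itemsets. Toivonen [16] combined sampling with a further scan. Liberty et al. [11] and Price [13] showed that a sample is essentially the smallest summary answering all itemset frequency queries. For pairs among $k\ge\varepsilon^{-2}$ attributes, a bound of $\Omega(k/\varepsilon^2)$ bits on such summaries is noted in [11] and credited to Van Gucht et al. Our case $k\ge\varepsilon^{-2}$ is an analogue for optimization with many scans. Campagna and Pagh [3] used set disjointness to bound the space for finding a most frequent itemset. Dagan and Shamir [5] proved multi-pass bounds for detecting a very weakly correlated pair. For single subwords, Orlandi and Venturini [12] gave optimal summaries of occurrence counts. We know of no earlier tight memory bound for proximity patterns. The exponent $2/3$ comes from a property that items lack: one stretch of text carries many nested frequent words.

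In Section 3, we construct hard documents, and in Section 4 we derive the lower bounds for the confidence problem. In Section 5, we give a two-scan algorithm that matches them for $k\ge\varepsilon^{-1/2}$. Section 6 treats the empirical error, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Texts and patterns

We follow the definitions of [1]. A *pattern* is a triple $P=(\alpha,k,\beta)$ with nonempty words $\alpha,\beta$. It *matches* a string $s$ if $\alpha$ and $\beta$ occur in $s$ at starting positions $p$ and $q$ with $0\le q-p\le k$. The occurrences may overlap. We write $P(s)=1$ if $P$ matches $s$, and $P(s)=0$ otherwise.

A *sample* $S$ is a set of $m$ documents with labels $C:S\to\{0,1\}$. Documents have length at most $\ell$, and $1\le k\le\ell$. Letters are integers polynomially bounded in $m\ell$. At most $(m\ell)^4$ patterns match some document.

### 2.2 Data mining problems

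Let $a(P)$ and $b(P)$ be the numbers of positive and negative documents matched by $P$, each divided by $m$. The pattern is *$\sigma$-frequent* if $a(P)\ge\sigma$. Its confidence and its empirical error are

$$conf(P)=\frac a{a+b}=\frac12+\frac{a-b}{2(a+b)},\qquad error(P)=|C^{-1}(1)|-m(a-b).$$

Let $0<\varepsilon\le1/2$.

**Definition 1 (Confidence problem).** Given a sample that has a $\sigma$-frequent pattern, find $P$ with $a(P)\ge(1-\varepsilon)\sigma$ and $conf(P)\ge conf(P')-\varepsilon$ for every $\sigma$-frequent $P'$.

**Definition 2 (Error problem).** Given a sample, find $P$ with $error(P)\le error(P')+\varepsilon m$ for every $P'$.

An *$r$-scan algorithm* knows all the parameters and reads the labeled documents $r$ times, in a fixed worst-case order. It may be randomized and must succeed with probability at least $2/3$. Memory is measured in bits. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log(m\ell/(\sigma\varepsilon))$, where $\sigma=1$ for the error problem. The lower bounds allow unlimited computation and use samples with $m$ polynomial in $\ell/(\sigma\varepsilon)$.

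### 2.3 Communication and sketches

We use three published results.

**Disjointness [2].** Each of a constant number of players holds a subset of $[1..N]$. The sets are either pairwise disjoint, or have one element common to all and are otherwise pairwise disjoint. Deciding which case holds, with bounded error, requires $\Omega(N)$ bits of broadcast communication.

**Index [10].** Alice holds $x\in\{0,1\}^N$ and Bob holds $e\in[1..N]$. If one message from Alice lets Bob find $x_e$ with constant probability greater than $1/2$, the message has $\Omega(N)$ bits.

**CountSketch [4].** A random linear map with $O(w\log(n'/\eta))$ counters and a seed of polylogarithmic length has the following property. For each fixed $\xi\in\mathbb R^{n'}$, with probability $1-\eta$, all coordinates of $\xi$ are efficiently recoverable from its image to within $O(\|\xi\|_2/\sqrt w)$.

## 3 The Hard Documents

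In this section, we hide many bits in the confidences of designated patterns. An algorithm may output any pattern, so we must also ensure that no pattern combines the evidence for many bits.

### 3.1 Slots and blocks

Put $V=\lceil10^4\ell/(\sigma\varepsilon)\rceil$. The alphabet has $d$ *name letters*, $d$ *tag letters*, and ten *field letters*. The field letters form five *types*:

$$\{+_1,-_1\},\quad\{+_2,-_2\},\quad\{+_3,-_3\},\quad\{\mathtt A,\mathtt B\},\quad\{\mathtt C,\mathtt D\}.$$

A *name* is a string of $h$ name letters, and a *tag* is a string of $h$ tag letters. We use one of two settings:

- the *large alphabet*, with $d=V^9$ and $h=1$;
- the *14-letter alphabet*, with $d=2$ and $h=\lceil9\log_2V\rceil$.

Let $G,K,L$ be positive integers with $G\le V$ and $L\le K\le k/(12h)$. Put

$$g=\lfloor K/L\rfloor,\qquad W=\lfloor\ell/(12hK)\rfloor,\qquad\delta=\frac1{64L^2\sqrt g}.$$

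A document has a *group* $\gamma\in[1..G]$ and a tag. It consists of $W$ *windows*, each made of $K$ *slots* followed by $g$ *blocks*. Slots and blocks are called *gadgets*, and a copy of the tag follows every gadget. Each gadget of each group has its own fixed name $R$.

- Slot $i$ is $u_1R_iu_2R_iu_3$, where the *share* $u_t$ is $+_t$ or $-_t$. Let $\chi_i\in\{\pm1\}$ be the product of the three signs.
- Block $j$ is $\mathtt A^{2L-Y_j}\mathtt B^{Y_j}R_j\mathtt C^{Z_j}\mathtt D^{2L-Z_j}$, where $Y_j,Z_j\in[1..2L]$.

A window has length $K(3+3h)+g(4L+2h)\le12hK\le k$, so a document has length at most $\ell$. Let $U$ be the distribution in which the group, the tag, all shares and all $Y_j,Z_j$ are independent and uniform.

An *index* is a tuple $e=(\gamma,i,j,y,z)$, where slot $i$ and block $j$ lie in the same window and $y,z\in[2..L+1]$. The number of indices is

$$N=GWKgL^2\ge\frac{G\ell KL}{48h}.\tag{1}$$

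Using the names of group $\gamma$, define

$$P_e=(+_1R_i+_2R_i+_3,\ k,\ \mathtt B^yR_j\mathtt C^z).$$

This pattern matches exactly when the group is $\gamma$, the shares of slot $i$ are all positive, $Y_j\ge y$ and $Z_j\ge z$. Its matching probability therefore satisfies $1/(32G)\le U(P_e)\le1/(8G)$.

### 3.2 Hiding a bit vector

Let $x\in\{0,1\}^N$. For fixed $\gamma,i,j$, write $x(y,z)$ for the bit with index $(\gamma,i,j,y,z)$, and let it be zero outside $[2..L+1]^2$. For $y,z\in[1..2L]$ put

$$\Delta_{ij}(y,z)=x(y,z)-x(y+1,z)-x(y,z+1)+x(y+1,z+1).$$

Then $|\Delta_{ij}|\le2$, and every row and column of $\Delta_{ij}$ sums to zero. We use the imaginary Riesz product, a classical device from Fourier analysis:

$$\theta_i=\frac12\operatorname{Im}\prod_j\Big(1+\sqrt{-1}\,\frac{\Delta_{ij}(Y_j,Z_j)}{2\sqrt g}\Big),$$

where $j$ ranges over the blocks in the window of slot $i$. The product has modulus at most $(1+1/g)^{g/2}<2$, so $|\theta_i|<1$. Each factor averages to 1 over $Y_j$ alone, and also over $Z_j$ alone. Hence, under $U$ and for a fixed group:

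- **(A)** $\theta_i$ averages to zero over all the $Y$'s with the $Z$'s fixed, and vice versa.
- **(B)** $\mathbb E[\theta_i\mid Y_j,Z_j]$ is $\Delta_{ij}(Y_j,Z_j)/(4\sqrt g)$ if $i$ and $j$ share a window, and zero otherwise.

Let $\mu_x^\pm$ have density $\prod_i(1\pm\chi_i\theta_i)$ with respect to $U$. The density is nonnegative and averages to 1 over the shares, so both are probability distributions.

Call a pattern *narrow* if neither word contains $h$ consecutive tag letters.

**Lemma 1.** *(a) For every index $e$, $\mu_x^\pm(P_e)=U(P_e)\pm\delta x_e/(2G)$.*

*(b) For every narrow $P$ there is a set $Ind(P)$ of at most two indices, independent of $x$, such that*

$$\mu_x^+(P)-\mu_x^-(P)\le\frac\delta G\sum_{e\in Ind(P)}x_e.$$

*Proof.* Let $P$ be narrow. We may assume that each of its words occurs in some possible document. Expanding the density gives

$$\mu_x^\pm(P)=\sum_I(\pm1)^{|I|}\,\mathbb E_U\Big[P\prod_{i\in I}\chi_i\theta_i\Big],\tag{2}$$

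where $I$ ranges over sets of slots. The term for $I$ vanishes unless $P$ depends on all three shares of every slot in $I$.

Whether a position holds a name letter, a tag letter or a field letter of a given type is the same in all documents. Suppose that a word of $P$ has field letters of at most one type. Then its occurrences are determined by the group, the tag and the fields of that type.

Suppose instead that it has field letters of two or more types. By narrowness, an occurrence meets only one gadget, so the word contains a complete name between two field letters. This determines the group, the gadget and the position of the occurrence. We say that the word is *pinned* to this gadget. Whether it occurs depends only on the group, the tag and the fields of that gadget.

A word not pinned to slot $i$ thus depends on at most one share of $i$. As there are only two words, a nonzero term needs a word pinned to each $i\in I$. Only odd $|I|$ contribute to $\mu_x^+(P)-\mu_x^-(P)$, so only singletons $I=\{i\}$ do.

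Let one word be pinned to slot $i$. If the other is not pinned to a block, then $P$ ignores all the $Y$'s or all the $Z$'s, and the term vanishes by (A).

So let the other word be pinned to block $j$. If the two groups differ, or the two positions violate the proximity condition, then $P$ never matches. Otherwise $P$ is a conjunction that prescribes the group, some tag letters, some shares of $i$, and a rectangle $[y_1..y_2]\times[z_1..z_2]$ for $(Y_j,Z_j)$. By (B), the term vanishes unless $i$ and $j$ share a window. In that case it equals

$$\frac c{8G}\cdot\frac1{16L^2\sqrt g}\sum_{y=y_1}^{y_2}\sum_{z=z_1}^{z_2}\Delta_{ij}(y,z)
=\frac{c\,\delta}{2G}\Big(x(y_1,z_1)-x(y_2{+}1,z_1)-x(y_1,z_2{+}1)+x(y_2{+}1,z_2{+}1)\Big).$$

Here $c=0$ unless all three shares are prescribed. If they are, $c$ is their product times the probability of the tag condition. Thus $|c|\le1$. At most two bits have a positive coefficient, and we let $Ind(P)$ consist of their indices. In all other cases we take $Ind(P)=\emptyset$. This proves (b).

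For $P_e$, only $I=\emptyset$ and $I=\{i\}$ contribute to (2). We have $c=1$, and the expression in parentheses is $x_e$. This proves (a). □

For a pattern that is not narrow, put $Ind(P)=\emptyset$. A *batch* consists of $V^3$ independent documents from one distribution $\mu_x^\pm$.

**Lemma 2.** *Draw at most 3200 batches. With probability at least $0.99$, the documents are distinct, each pattern that is not narrow matches at most one of them, and the frequency of each narrow pattern in each batch is within $1/V$ of its probability.*

*Proof.* There are at most $V^4$ documents, and their tags are independent and uniform over at least $V^9$ values. So the tags are distinct except with probability $1/V$, which gives the first two claims.

A word of a narrow pattern, if it can occur, is determined by a group, an interval of positions, a tag and the fields of one gadget. There are at most $V^{15}$ such words. By Hoeffding's inequality, the last claim fails with probability at most $6400V^{30}\exp(-2V)$. □

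## 4 Lower Bounds for Optimized Confidence

Throughout this section, $\sigma\le1/100$, $\varepsilon\le2^{-10}$ and $12h\le k\le\ell$. We fix

$$B=(1024\varepsilon)^{-2}\ge1,\qquad K=\lfloor\min\{k/(12h),B\}\rfloor.\tag{3}$$

### 4.1 Any number of scans

Let 1600 players hold an instance of Disjointness on the $N$ indices. A player with characteristic vector $x$ draws a positive batch from $\mu_x^+$ and a negative batch from $\mu_x^-$. Together the batches form the sample.

**Lemma 3.** *Suppose that $\delta/G\ge1600/V$ and that the sets have a common element $e$. With probability at least $0.99$,*

$$a(P_e)\ge\frac1{100G},\qquad a(P_e)+b(P_e)\le\frac1{4G},\qquad a(P_e)-b(P_e)\ge\frac\delta{4G},$$

*and every $P$ with $e\notin Ind(P)$ has $a(P)-b(P)\le\delta/(800G)$.*

*Proof.* Assume the event of Lemma 2. For a narrow pattern, $a+b$ and $a-b$ are within $1/V\le\delta/(1600G)$ of their means. For $P_e$, these means are $U(P_e)$ and $\delta/(2G)$ by Lemma 1(a). Since $\delta\le1/64$, the three inequalities follow.

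Every index other than $e$ belongs to at most one player. If $P$ is narrow and $e\notin Ind(P)$, Lemma 1(b) therefore bounds the mean of $a-b$ by $2\delta/(3200G)$, and the claim follows. If $P$ is not narrow, then $a(P)\le1/m\le1/V$. □

**Theorem 1.** *Let $\sigma\le1/100$, $\varepsilon\le2^{-10}$ and $12h\le k\le\ell$. Over either alphabet of Section 3.1, an $r$-scan algorithm for the confidence problem needs*

$$\Omega\Big(\frac{\ell}{r\,h^3\sigma}\min\big\{k^2,\ (k/\varepsilon)^{2/3},\ \varepsilon^{-2}\big\}\Big)$$

*bits. This holds even if its output only has to be $(\sigma/2)$-frequent.*

*Proof.* Take $G=\lfloor1/(100\sigma)\rfloor$ and $L=\lfloor\min\{K,(B/K)^{1/3}\}\rfloor$. Then $L^4g\le KL^3\le B$. Hence $\delta\ge16\varepsilon$, and $\delta/G\ge1600\sigma\varepsilon\ge1600/V$.

Suppose that the sets share $e$ and that the conclusion of Lemma 3 holds. Then $P_e$ is $\sigma$-frequent and $conf(P_e)\ge1/2+\delta/2$. On the other hand, if $a(P)\ge\sigma/2\ge1/(400G)$ and $e\notin Ind(P)$, then $conf(P)\le1/2+\delta/4$. Since $\varepsilon<\delta/4$, every correct output $P$ has $e\in Ind(P)$.

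The players simulate an algorithm with $M$ bits of memory by passing on its state, at a cost of $O(rM)$ bits. The last player announces $Ind(P)$ for the output $P$. They accept if one of these indices belongs to all of them. They never accept disjoint sets, and they accept intersecting sets with probability at least $0.66$, which repetition amplifies.

Thus $rM+O(\log N)=\Omega(N)$. The theorem follows from (1) and

$$KL=\Omega\big(\min\{(k/h)^2,\ (k/(h\varepsilon))^{2/3},\ \varepsilon^{-2}\}\big).\qquad\square$$

### 4.2 One scan

During a single scan, an algorithm cannot know which patterns will later become frequent. This lets us use more groups.

**Theorem 2.** *Let $\sigma\le1/100$, $\varepsilon\le2^{-10}$ and $12\le k\le\ell$. Over an alphabet of polynomial size, a one-scan algorithm for the confidence problem needs $\Omega(\frac\ell\sigma\min\{\sqrt k/\varepsilon,\varepsilon^{-2}\})$ bits.*

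*Proof.* We reduce from Index. Take $h=L=1$ and $G=\lfloor\sqrt{B/K}/\sigma\rfloor$. Then $G\ge1/(2\sigma)$, $\delta/G\ge16\varepsilon\sigma$ and $U(P_e)=1/(32G)$. Put $m_0=V^3$ and $m=2m_0$.

Alice draws one batch from $\mu_x^+$, labels it negative, runs the algorithm on it, and sends the state. Bob holds $e$, with $P_e=(\alpha,k,\beta)$. Let $\#$ be a new letter, and let $T$ stand for a fresh letter in each document. Bob appends:

- $p=\lceil\sigma m\rceil$ positive documents $\alpha T\beta$;
- $p$ positive documents $\#T$;
- $n^*=\lfloor m_0(\frac1{32G}+\frac\delta{4G})\rfloor$ negative documents $\#T$;
- negative documents $T$, until there are $m$ documents in all.

Assume the event of Lemma 2. The number $n_e$ of negative documents matched by $P_e$ is within $m_0/V$ of $m_0(\frac1{32G}+\frac{\delta x_e}{2G})$. So $n_e>n^*$ exactly when $x_e=1$, and

$$|n_e-n^*|\ge\frac{m_0\delta}{5G}\ge3.2\,\varepsilon\sigma m_0.$$

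Also $n_e,n^*\le m_0/(16G)\le p/16$ and $p\le2.01\sigma m_0$. The patterns $P_e$ and $(\#,k,\#)$ are $\sigma$-frequent, with confidences $p/(p+n_e)$ and $p/(p+n^*)$. These differ by at least $|n_e-n^*|/(1.13p)>\varepsilon$.

A correct output matches at least two positive documents, so it contains no fresh letter. Unless it is $(\#,k,\#)$, it matches $\alpha T\beta$ with each word inside $\alpha$ or $\beta$. It then matches exactly $p$ positive documents. It also matches each of Alice's documents that $P_e$ matches, because there $\alpha$ precedes $\beta$ within a window of length at most $k$. Its confidence is therefore at most that of $P_e$.

Hence a correct output is $(\#,k,\#)$ exactly when $x_e=1$. Bob succeeds with probability at least $0.66$. By (1), the memory is $\Omega(N)=\Omega(\ell\sqrt{BK}/\sigma)$. □

## 5 The Mining Algorithm

In this section, we show that Theorem 1 is tight for $k\ge\varepsilon^{-1/2}$, up to logarithmic factors. Patterns with short words are few and can be counted exactly. For longer words we store a compressed sample, together with a sketch of the error that this sample makes.

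### 5.1 Candidates

**Lemma 4.** *Suppose that a set of patterns contains all $\sigma$-frequent ones, and that each member has nonnegative estimates with*

$$|\hat a-a|\le\tfrac\varepsilon8\max\{a,\sigma\},\qquad|\hat b-b|\le\tfrac\varepsilon8\max\{b,\sigma\}.$$

*Then maximizing $\hat a/(\hat a+\hat b)$ subject to $\hat a\ge(1-\varepsilon/8)\sigma$ solves the confidence problem.*

*Proof.* Every $\sigma$-frequent pattern satisfies the constraint. Any pattern that satisfies it has $a\ge(1-\varepsilon/4)\sigma$, so both its errors are at most $\varepsilon(a+b)/6$. The error in its confidence is

$$\frac{|\hat ab-a\hat b|}{(a+b)(\hat a+\hat b)}\le\frac{\varepsilon/6}{1-\varepsilon/3}\le\frac\varepsilon4.\qquad\square$$

By Chernoff's bound, $O(\log(m\ell)/(\sigma\varepsilon^2))$ random documents provide such estimates for all patterns. We call this method *plain sampling*. It uses one scan and $\tilde O(\ell/(\sigma\varepsilon^2))$ bits.

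Our algorithm first stores a smaller list $D$ of documents, the *dictionary*, of total length $size(D)$. A *candidate* is a pattern that matches a document of $D$. We divide the candidates into $O(\log^2\ell)$ *classes* by rounding both word lengths down to powers of two.

Fix a class. Call its two words $u$ and $v$, in such a way that

$$\lambda\le|u|<2\lambda,\qquad\Lambda\le|v|<2\Lambda,\qquad\lambda\le\Lambda.$$

The class has at most $size(D)(k+1)\lambda\Lambda$ candidates.

### 5.2 Cutting the longer word

We cut each subword $v$ of $D$ with $\Lambda\le|v|<2\Lambda$ as $v=v'v''$, so that overlapping words tend to be cut at the same place. The construction adapts minimizers [14], with periodic regions treated separately as in synchronizing sets [9].

For a string $s$ and an interval $I$, let $Cut(s,I)$ be the set of positions $q+|v'|$, where $v$ is such a word and $q$ is its leftmost occurrence in $s$ that starts in $I$.

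**Lemma 5.** *There is a random choice of cuts, stored in $\tilde O(size(D))$ bits, such that $\mathbb E|Cut(s,I)|=O(1)$ for every $s$ and every $I$ with $|I|\le\Lambda$.*

*Proof.* If $\Lambda<8$, let $v'$ be empty. Otherwise, call a word of length $3\Lambda/4$ a *gram*, and order the distinct grams of $D$ uniformly at random.

A *run* of a string is an inclusion-maximal interval of length at least $3\Lambda/4$ with least period at most $\Lambda/4$. By the Fine–Wilf theorem, if two intervals with periods at most $\Lambda/4$ share $\Lambda/2$ positions, they have the same least period, and so does their union. Distinct runs therefore share fewer than $\Lambda/2$ positions, and only $O(1)$ runs meet an interval of length $3\Lambda$.

If the grams of $v$ at offsets $0,\dots,\Lambda/4$ are not distinct, then $v$ has a run. So one of the following rules applies, and we use the first that does.

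1. If these grams are distinct, cut just before the least one.
2. If $v$ has a run other than $v$ itself, cut at a boundary of its first run that is interior to $v$.
3. If $v$ is a run with least period $\pi$, cut before the first occurrence of its lexicographically least subword of length $\pi$.

Rule 1 produces a position $c$ only if the $\Lambda/8+1$ grams of $s$ at $c,c+1,\dots$, or those at $c,c-1,\dots$, are distinct grams of $D$ and the one at $c$ is least. This has probability at most $16/\Lambda$, and there are at most $2\Lambda$ possible positions.

Rule 2 produces a boundary of one of $O(1)$ runs of $s$, because a run that stops inside $v$ stops at the same place in $s$.

Under Rule 3, the occurrence lies in one of $O(1)$ runs $X$ of $s$, whose least period is $\pi$. Being leftmost, it starts in the first $\pi$ positions of $I\cap X$. So the cut lies in the $2\pi$ positions beginning at $\min(I\cap X)$. It is an occurrence of the least rotation of the period of $X$, and these occurrences are $\pi$ apart. Each run thus contributes at most two cuts. □

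### 5.3 Computing matches from sparse vectors

The next lemma uses heavy paths [15] in several tries at once, as in [6]. It handles repeated occurrences through unions of orthants, as in colored range counting [8]. Put

$$H=2+\log_2\ell,\qquad\rho=\sqrt{1+k/(\lambda\Lambda)}.$$

**Lemma 6.** *Given $D$ and the cuts, one can assign to each string $s$ of length at most $\ell$ an integer vector $\phi(s)$, of polynomial dimension, with the following properties.*

*(a) For each candidate $P$ of the class, $P(s)$ is the sum of at most $H^3$ coordinates of $\phi(s)$, chosen independently of $s$.*

*(b) Over the random cuts, $\mathbb E\|\phi(s)\|_2^2\le F$ for some $F=\tilde O(\ell\lambda\rho^2)$.*

*(c) Each coordinate is computable in polynomial time with $\tilde O(size(D)+\ell)$ bits.*

*Proof.* Consider the trie of all subwords of $D$ and the trie of their reversals. Decompose each into heavy paths, so that a walk from the root meets $O(\log size(D))$ paths. Both are stored compactly as suffix trees.

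Map a candidate to the point $(\kappa;|u|,|v'|,|v''|)$, where $\kappa$ is the triple of heavy paths containing $u$, the reversal of $v'$, and $v''$. For each $\kappa$, these points lie in the grid $[0,2\lambda)\times[0,2\Lambda)^2$.

*Boxes.* When $u$ starts at $p$, the word $v$ must start in an interval $[j_0..j_1]$. This is $[p..p+k]$ or $[p-k..p]$, according to the class. Split it into intervals of length $\Lambda$, of which only the leftmost may be shorter, and let $Cut_p$ be the union of their cut sets. By Lemma 5, $\mathbb E|Cut_p|=O(1+k/\Lambda)$. Only the last two intervals can contribute positions beyond $j_1$, so the expected number of those is $O(1)$.

For each $p$ and each $c\in Cut_p$, walk as far as possible along $s[p..]$, the reversal of $s[1..c-1]$, and $s[c..]$ in the respective tries. For each triple $\kappa$ of heavy paths met, let $x_0,y_0,z_0$ be the greatest depths reached on them. In the grid of $\kappa$, create the box

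$$x\le x_0,\qquad c-j_1\le y\le\min\{y_0,c-j_0\},\qquad z\le z_0.$$

A candidate's point lies in a box created for $(p,c)$ exactly when $u$ occurs at $p$ and $v$ occurs at $c-|v'|\in[j_0..j_1]$. Let $f$ be the indicator of the union of all boxes, taken to be zero outside the grids. By the definition of $Cut_p$, the value of $f$ at the point of $P$ is $P(s)$.

Let $n_1$ be the number of boxes, and $n_2$ the number with $c>j_1$. Then $\mathbb En_1=\tilde O(\ell(1+k/\Lambda))$ and $\mathbb En_2=\tilde O(\ell)$.

*Differences.* On the grids put $\nu=\nabla_x\nabla_y\nabla_zf$, where $\nabla_xf(x)=f(x)-f(x+1)$. We claim that $\nu$ has $O(n_1+\lambda n_2)$ nonzero entries.

Fix $\kappa$ and sweep $y$ from $2\Lambda$ down to 0. The section of the union at height $y$ is a staircase in the $(x,z)$-plane. The function $\nabla_x\nabla_zf$ is $+1$ at its outer corners, $-1$ at its inner corners, and zero elsewhere. Since $x<2\lambda$, there are at most $4\lambda$ corners at any time.

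When a box enters the section, it creates at most three signed corners. When a box leaves, it creates at most $4\lambda$, and only boxes with $c>j_1$ leave. Every corner that is destroyed was created earlier. So the total number of changes, over all $\kappa$, is at most $2(3n_1+4\lambda n_2)$. Each nonzero entry of $\nu$ requires a change, which proves the claim.

*Coordinates.* For each $\kappa$ and each product $Q$ of three dyadic intervals of its grid, let $\phi_{\kappa,Q}(s)$ be the sum of $\nu$ over $Q$. The value of $f$ at a point is the sum of $\nu$ over all grid points that dominate it. This region is a disjoint union of at most $H^3$ dyadic products, which gives (a).

Each coordinate telescopes to an alternating sum of eight values of $f$. It therefore has absolute value at most 4. Each point lies in at most $H^3$ dyadic products, so

$$\mathbb E\|\phi(s)\|_2^2=\tilde O\big(\ell(k/\Lambda+\lambda)\big)=\tilde O(\ell\lambda\rho^2),$$

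which gives (b). The eight values can be found by generating the boxes one at a time, which gives (c). □

### 5.4 Sampling with a correction

**Lemma 7.** *Let $0<\tau,\eta<1$. Given $D$, one scan with $\tilde O(size(D)+\ell\rho/(\tau\eta))$ bits estimates $a$ and $b$ to within $\tau$ for all candidates of the class, with probability at least $1-\eta$.*

*Proof.* For a document $s$, replace by a new letter every position not covered by an occurrence of a length-$\lambda$ subword of $D$. Call the result $\bar s$. Every subword of $D$ of length at least $\lambda$ has the same occurrences in $s$ and $\bar s$. Hence $P(\bar s)=P(s)$ throughout the class.

A minimal family of covering occurrences covers each position at most twice. So $\bar s$ is described by at most $2\ell/\lambda$ positions and pointers into $D$, which take $\tilde O(\ell/\lambda)$ bits.

We describe the estimate of $a$. The estimate of $b$ uses $1-C$ in place of $C$. Let $\psi$ be the mean of $C(s)\phi(\bar s)$ over $S$. During the scan, maintain a CountSketch of $m\psi$. Also store $\bar s$ and $C(s)$ for $t=\lceil\lambda\rho/\tau\rceil$ independent uniform documents. These take $\tilde O(\ell\rho/\tau)$ bits.

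Let $\hat\psi$ be the mean over the stored documents. By independence and Lemma 6(b),

$$\mathbb E\|\psi-\hat\psi\|_2^2\le F/t.$$

By linearity we can form the sketch of $\psi-\hat\psi$, and $\hat\psi$ is known exactly. By Markov's inequality and the CountSketch guarantee, with probability $1-\eta/2$ we obtain every coordinate of $\psi$ to within $O(\sqrt{F/(\eta tw)})$.

By Lemma 6(a), each $a(P)$ is a sum of at most $H^3$ coordinates of $\psi$. It therefore suffices to take

$$w=O\Big(\frac{H^6F}{\eta t\tau^2}\Big)=\tilde O\Big(\frac{\ell\rho}{\tau\eta}\Big).\qquad\square$$

Figure 1 shows the complete algorithm.

```
Procedure: Scan_Twice
Given:  a labeled sample S and parameters k, σ, ε.
Output: a solution of the confidence problem.
1  First scan: draw ⌈ln(100(mℓ)^4)/σ⌉ independent uniform documents as D.
2  Second scan: for all classes in parallel,
3     if λΛ ≤ (kε²)^(-1/3), count the matches of each candidate exactly;
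4     otherwise apply Lemma 7 with τ = εσ/8 and η = 1/(10H²).
5  Replace negative estimates by 0.
6  Output the candidate selected by Lemma 4.
```
**Fig. 1.** A two-scan algorithm for the confidence problem

**Theorem 3.** *For all $1\le k\le\ell$, the confidence problem can be solved in two scans and polynomial time with*

$$\tilde O\Big(\frac\ell\sigma\min\big\{(k/\varepsilon)^{2/3}+\varepsilon^{-1},\ \varepsilon^{-2}\big\}\Big)$$

*bits.*

*Proof.* Plain sampling gives the second term of the minimum. For the first, run *Scan_Twice*. With probability $0.99$, every $\sigma$-frequent pattern is a candidate. There are at most $H^2$ classes, so all estimates are accurate with probability $0.9$. Lemma 4 then gives correctness.

We have $size(D)=\tilde O(\ell/\sigma)$. A class treated in Line 3 uses

$$\tilde O\big(size(D)\,k\,(k\varepsilon^2)^{-1/3}\big)=\tilde O\big(\tfrac\ell\sigma(k/\varepsilon)^{2/3}\big)$$

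bits. A class treated in Line 4 has $\rho\le1+k^{2/3}\varepsilon^{1/3}$ and uses $\tilde O(\ell\rho/(\sigma\varepsilon))$ bits. Summing over the classes proves the bound. □

If $k\ge\varepsilon^{-1/2}$, then $\varepsilon^{-1}\le(k/\varepsilon)^{2/3}\le k^2$, so Theorems 1 and 3 meet.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $k\ge\varepsilon^{-1/2}$. For every constant $r\ge2$, the optimal memory for the confidence problem with $r$ scans is $\tilde\Theta(\frac\ell\sigma\min\{(k/\varepsilon)^{2/3},\varepsilon^{-2}\})$.*

## 6 Empirical Error Minimization

The agnostic learner of [1] minimizes the empirical error, and does so within the same resource bounds as for the confidence. For scanning algorithms, the two problems have different exponents.

**Theorem 4.** *For all $1\le k\le\ell$, the error problem can be solved in two scans and polynomial time with $\tilde O(\ell\min\{\sqrt k/\varepsilon,\varepsilon^{-2}\})$ bits. Conversely, let $\varepsilon\le2^{-10}$ and $12h\le k\le\ell$. Over either alphabet of Section 3.1, an $r$-scan algorithm needs*

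$$\Omega\Big(\frac\ell{r\,h^{3/2}}\min\big\{\sqrt k/\varepsilon,\ \varepsilon^{-2}\big\}\Big)$$

*bits.*

*Proof.* By Hoeffding's inequality, sampling achieves $\tilde O(\ell/\varepsilon^2)$. For the other upper bound, draw $D$ as in Line 1 with $\varepsilon/2$ in place of $\sigma$. Apply Lemma 7 to every class with $\tau=\varepsilon/8$ and $\eta=1/(10H^2)$. Since $\rho\le\sqrt{1+k}$, this uses $\tilde O(\ell\sqrt k/\varepsilon)$ bits.

Maximize $\hat a-\hat b$ over the candidates and one pattern that matches nothing, whose estimates are zero. With probability $0.99$, every non-candidate has $a-b\le\varepsilon/2$, so omitting them loses at most $\varepsilon/2$. The estimation errors lose at most another $\varepsilon/2$.

For the lower bound, take $B$ and $K$ from (3), with $L=1$ and $G=\lfloor\sqrt{B/K}\rfloor$. Then $\delta/G\ge16\varepsilon\ge1600/V$, so Lemma 3 applies; its proof does not use the bound on $\sigma$. Since $\delta/(4G)-\delta/(800G)>\varepsilon$, every correct output $P$ has the common element in $Ind(P)$. The protocol of Theorem 1 now gives a memory bound of $\Omega(N/r)$, and $N=\Omega(\ell\sqrt{BK}/h)$ by (1). □

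## 7 Conclusion

Within the stated parameter ranges, we determined up to logarithmic factors the memory needed to find near-optimal two-words association patterns in a constant number $r\ge2$ of scans. The sampling heuristic of [1] is optimal for $k\ge\varepsilon^{-2}$. Well below this threshold, a compressed sample corrected by a sketch is better.

Three questions remain. For the confidence problem with $k<\varepsilon^{-1/2}$, our bounds of about $\ell k^2/\sigma$ and $\ell/(\sigma\varepsilon)$ do not meet. We have not matched the one-scan bound of Theorem 2 for $k<\varepsilon^{-2}$. Finally, our lower bounds use a worst-case order of the documents, and randomly ordered databases may need less memory.
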